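# Private Learning of Linear Models with Doubly Logarithmic Dependence on the Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for differentially private optimization deteriorate with the per-sample Lipschitz constants $G$ and the norm $R$ of the solution. The dependence is polynomial for DP-SGD and logarithmic for the exponential mechanism. For linear models even the logarithm is expensive, because it can exceed the dimension $d$. We show that it can be replaced by $\log\log(GR)$ while the dependence on $d$ stays nearly linear. For bounded losses of linear predictions, including capped logistic and softmax losses, our $(\varepsilon,\delta)$-private algorithm has excess risk $\tilde O(d\log\log(GR)/(n\varepsilon))$ on every dataset, for a fixed number of classes. This is optimal up to logarithmic factors whenever $GR\le 2^{\mathrm{poly}(n)}$. As a consequence, halfspaces over $\{-X,\dots,X\}^d$ are privately learnable from $\tilde O(d\log\log X)$ samples, where previous bounds were at least quadratic in $d$. Similarly, linear programs with entries bounded by $X$ can be solved privately with $\tilde O(d\log\log X)$ violated constraints. The algorithm is an exponential mechanism whose base measure depends on the data through Lewis weights. It is not computationally efficient.

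## 1. Introduction

Differential privacy (DP) is the standard formal guarantee for models trained on sensitive data. A private learner must limit the influence of each sample, and in optimization this limit usually comes from a Lipschitz constant.

Consider minimizing $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\mathbb R^d$, against solutions of norm at most $R$. Das et al. (2023) gave every sample its own Lipschitz constant and studied how much the large ones matter. Under interpolation, their bound for DP-SGD (Abadi et al., 2016) is best when gradients are clipped at or below the *smallest* of these constants. When the constants have $k$-th moment at most $G^k$, they obtained a risk of order $GR(\sqrt d/(n\varepsilon))^{1-1/k}$ on a bounded domain.

For unbounded losses, polynomial dependence on $GR$ is unavoidable, since a few samples can carry most of the loss. But their main application is training a linear classifier, which is judged by a bounded loss. For bounded losses, the exponential mechanism has risk about $d\log(GR)/(n\varepsilon)$.

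This logarithm can hide a second factor of $d$. Some halfspaces on $\{-1,1\}^d$ need weights of size $2^{\Omega(d\log d)}$ (Håstad, 1994). Accordingly, all distribution-free bounds that we know for private halfspace learning are at least quadratic in $d$, although $O(d)$ samples suffice without privacy. *Can a private learner be almost indifferent to the Lipschitz constants and still have nearly linear dependence on the dimension?*

We show that it can. Our bounds are stated in terms of

$$
\psi:=\frac{m\,d\,\log^5(2nm)}{n\varepsilon}\,\log\frac{2nmd\,\log(e+GR)}{\varepsilon\delta},\tag{1}
$$

where $m$ is the number of margins associated with one sample. For example, $m=1$ for binary classification. Our **main contributions** follow, and Tables 1 and 2 compare them with earlier work.

**(a)** We introduce *log-margin Lipschitzness* (Assumption 4.1), which holds for the capped softmax loss and for capped nonnegative convex losses of a linear prediction. Under it, we give an $(\varepsilon,\delta)$-DP algorithm with risk $O(\psi)$ (Theorems 5.1 and 5.2). No interpolation, separation margin, conditioning or distributional assumption is used. A risk of $\Omega(d/(n\varepsilon))$ is necessary (Theorem 5.4).

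**(b)** We derive three consequences.

- For capped losses, heavy-tailed Lipschitz constants cost only logarithmic factors (Corollary 6.1).
- Halfspaces are privately and properly learnable with nearly linear dependence on $d$, in both the realizable and the agnostic case (Corollary 6.2).
- Linear programs of polynomial bit length can be solved privately with $\tilde O(d/\varepsilon)$ additional violated constraints, even when they are infeasible or have empty interior (Corollary 6.3).

**Table 1: Risk bounds** for $m=O(1)$, omitting logarithms of $n,d,1/\varepsilon,1/\delta$.

| Reference | Loss | Risk |
|---|---|---|
| Das et al. (2023) | Convex, bounded $k$-th moment | $GR(\sqrt d/(n\varepsilon))^{1-1/k}$ |
| McSherry & Talwar (2007) | Bounded, Lipschitz | $d\log(GR)/(n\varepsilon)$ |
| **This work** (Thm. 5.2) | Assumption 4.1 | $d\log\log(GR)/(n\varepsilon)$ |
| Lower bound (Thm. 5.4) | Assumption 4.1 | $d/(n\varepsilon)$ |

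**Table 2: Samples for privately learning halfspaces over $\{-X,\dots,X\}^d$**, at constant accuracy and $\varepsilon$, omitting lower-order logarithms and the dependence on $\delta$.

| Reference | Samples |
|---|---|
| Kasiviswanathan et al. (2011) | $d^2\log X$ |
| Beimel et al. (2019) | $d^{4.5}\,2^{O(\log^* X)}$ |
| Kaplan et al. (2020) | $d^{2.5}\,2^{O(\log^* X)}$ |
| Nissim et al. (2025) | $d^{5.5}\log^* X$ |
| **This work** (Cor. 6.2) | $d\log\log X$ |

## 2. Related Work

**Private Optimization with Large Lipschitz Constants:** Besides Das et al. (2023), Lowy & Razaviyayn (2023) and Asi et al. (2024) study convex losses whose Lipschitz constants have bounded moments. Their bounds concern the uncapped loss and are linear in $GR$. Nguyen et al. (2020) obtain dimension-free bounds for classification that are polynomial in the inverse margin.

**Private Halfspaces and Linear Programs:** The closest results are those in Table 2. Some dependence on $X$ is necessary: even for $d=1$, proper learning requires $\Omega(\log^*X)$ samples when $\delta$ is small (Bun et al., 2015).

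Among polynomial-time solvers for linear programs, Kaplan et al. (2025) violate $\tilde O(d^9)$ constraints. Ene et al. (2025) reduce this to $\tilde O(d^4)$, and to $\tilde O(d^2\sqrt{\log(1/\rho)})$ for homogeneous programs with margin $\rho$. The preprint arXiv:2612.27201 obtains $\tilde O(d^2+d^{3/2}\sqrt{\log(1/\omega)})$ for a related margin parameter $\omega$. These papers point out the gap to the linear lower bound. We close the gap in $d$ up to logarithms, but not in polynomial time.

**Data-Dependent Geometry:** Brown et al. (2021) run the exponential mechanism on a data-dependent region after a private stability test. Brown et al. (2023) stabilize a covariance estimate by filtering points of high leverage. Our mechanism uses neither a test nor a filter.

Its base measure is built from the weights of Lewis (1978). We use their fixed-point characterization (Cohen & Peng, 2015) and apply them to slack-normalized constraints, as in interior point methods (Lee & Sidford, 2019). The truncated fixed-point equation in our analysis resembles that of Tyler (1987), and the averaging argument uses slowly varying metrics in the sense of Hörmander (1983). To our knowledge, the resulting mechanism and its privacy proof are new.

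## 3. Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. The symbol $\preceq$ denotes the positive semidefinite order. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Definition 3.1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal Z)\in O)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal Z')\in O)+\delta$ for all measurable $O$ and all datasets $\mathcal Z,\mathcal Z'$ of size $n$ that differ in one sample.

**Problem Setting:** Sample $i$ of the dataset $\mathcal Z$ specifies a loss $f_i:\mathbb R^d\to[0,1]$. An unbounded loss $\ell_i\ge0$ enters through its capped version $f_i=\min(\ell_i,B)/B$, for a chosen $B\ge1$. The algorithm is given a radius $R$ and may return any $w_{\rm priv}\in\mathbb R^d$.

**Definition 3.2 (Optimization Risk).** $\mathrm{OR}:=\mathbb E[f(w_{\rm priv})]-\min_{\|w\|\le R}f(w)$, where the expectation is over the algorithm.

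Explicit constants and all proofs are in the Appendix.

## 4. Log-Margin Lipschitzness

**Assumption 4.1 (Log-Margin Lipschitzness).** Each sample $i$ specifies at most $m$ nonconstant affine functions $g_j$, $j\in J_i$, called its *margins*. They satisfy $\|\nabla g_j\|\le G$ and

$$
|f_i(w')-f_i(w)|\le4\sum_{j\in J_i}\frac{|g_j(w')-g_j(w)|}{1+|g_j(w)|}\qquad\text{for all }w,w'.
$$

Thus a loss may change quickly only where one of its margins is small. Appendix A verifies the following examples.

**Logistic regression:** The capped softmax loss with $m+1$ classes satisfies the assumption with margins $\langle w_c-w_y,x\rangle$, $c\ne y$. Their gradients have norm $\sqrt2\|x\|$, which is the per-sample Lipschitz constant of Das et al. (2023).

**Convex losses of a linear prediction:** Let $\ell_i(w)=h_i(\langle x_i,w\rangle)$ with $h_i\ge0$ convex, and suppose that $\min(\ell_i,B)$ is $G_i$-Lipschitz. The assumption holds with $m=2$ and $\|\nabla g_j\|=G_i/B$. This includes the squared loss.

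**Ramp losses:** For affine $g$, both $\min(1,g_+)$ and $\min(1,(1-g)_+)$ satisfy it with the single margin $g$.

The bound $G$ can be enforced by replacing each offending sample with the zero loss. This preserves privacy and adds at most the fraction of replaced samples to the risk.

## 5. Private Optimization under Log-Margin Lipschitzness

Let $j$ range over the margins of all samples, and put

$$
v_j(w)=\frac{\nabla g_j}{1+|g_j(w)|}.
$$

For parameters $\beta,p\in(0,1)$, define

$$
\Phi(w)=\min_{\Sigma\succ0}\Big\{\frac{\operatorname{tr}\Sigma}{2R^2}-\frac12\log\det\Sigma+\frac\beta p\sum_j\|v_j(w)\|_\Sigma^p\Big\}.\tag{2}
$$

The minimizer describes a large ellipsoid around $w$ on which most margins change little in relative terms. Informally, $e^{\Phi(w)}$ is the reciprocal of its volume. The measure $e^{\Phi(w)}dw$ therefore gives substantial weight even to very thin regions between the hyperplanes $\{g_j=0\}$.

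> **Algorithm 1: Exponential mechanism with a Lewis base measure**
>
> 1. **Input:** dataset $\mathcal Z$ and $\varepsilon,\delta,m,G,R$.
> 2. Set $N=nm$, $K=\lceil\log_2(2N)\rceil$, $L=\log(e+GR)$, and
> $$\lambda=\frac{\varepsilon}{2^{13}mK^2},\qquad b=\log\frac{1536\,Kd^3N^2L}{\lambda\varepsilon\delta},\qquad p=\frac1{2^8K^2b},\qquad\beta=\frac\lambda b.$$
> 3. **Return** $w_{\rm priv}$ drawn with density proportional to
> $$\pi(w)=\exp\big(\Phi(w)-\lambda nf(w)-\|w\|/R\big).$$

**Theorem 5.1 (Privacy).** *Under Assumption 4.1, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

**Theorem 5.2 (Risk).** *Under Assumption 4.1, Algorithm 1 has $\mathrm{OR}\le O(\psi)$ on every dataset, with $\psi$ as in (1).*

**Remark 5.3 (Choice of $G$ and $R$).** Setting $G=R=2^{\mathrm{poly}(n)}$ changes $\psi$ only by a constant factor compared with $G=R=1$. Very crude upper bounds therefore suffice, and there is no clip norm to tune.

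A standard argument shows that the dependence on $d$, $n$ and $\varepsilon$ is optimal up to logarithms.

**Theorem 5.4 (Lower Bound).** *Let $\delta\le\varepsilon/20$ and $n\ge d/\varepsilon$. Every $(\varepsilon,\delta)$-DP algorithm has $\mathrm{OR}\ge d/(10n\varepsilon)$ on some dataset satisfying Assumption 4.1 with $m=G=1$, $R=\sqrt d$ and $\min_{\|w\|\le R}f(w)=0$.*

**Regarding the proof of Theorem 5.1:** The usual analysis of the exponential mechanism does not apply, because one sample can change $\Phi(w)$ by about $\log(GR)$. We show that this happens only on a set of very small probability.

The minimizer in (2) assigns a weight $c_j(w)$ to each margin. Where all weights are small, removing a sample barely changes $\Phi$. Where some weight is large, we truncate the weights at a suitable level, which produces a coarser ellipsoid that varies slowly with $w$. We then compare $\pi(w)$ with the values of $\pi$ throughout this ellipsoid.

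The comparison, Lemma C.2, is the main step. Its error is charged only to the truncated margins, so it contains no term proportional to $d$. A pigeonhole choice of the truncation level then absorbs this error.

## 6. Heavy Tails, Halfspaces and Linear Programs

In this section, $\tilde O$ hides factors polylogarithmic in the sample size, $m$, $d$ and $1/\varepsilon$. We take $X\ge3$ and write $\Lambda=\log\log X+\log(1/\delta)$.

**Corollary 6.1 (Heavy-Tailed Lipschitz Constants).** *Consider either of the first two examples of Section 4, with i.i.d. samples whose Lipschitz constants satisfy $\mathbb E\log(1+G_i)\le n$. For $R=e^n$, there is an $(\varepsilon,\delta)$-DP algorithm with*
$$\mathbb E_{\mathcal Z}[\mathrm{OR}]\le\tilde O\Big(\frac{md\log(1/\delta)}{n\varepsilon}\Big).$$

By Jensen's inequality, this covers any moment bound $(\mathbb E\,G_i^k)^{1/k}\le e^n-1$ with $k\ge1$. The rate does not depend on $k$.

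**Corollary 6.2 (Halfspaces).** *Halfspaces over $\{-X,\dots,X\}^d$ can be learned properly under $(\varepsilon,\delta)$-DP, to excess error $\alpha$ with probability $0.9$, from*
$$\tilde O\Big(\frac{d\Lambda}{\alpha\varepsilon}\Big)\ \text{ samples (realizable case)},\qquad\tilde O\Big(\frac d{\alpha^2}+\frac{d\Lambda}{\alpha\varepsilon}\Big)\ \text{ samples (agnostic case)}.$$

**Corollary 6.3 (Linear Programs).** *Let each sample be a constraint $\langle x_i,w\rangle\le t_i$ with integer entries of magnitude at most $X$. Let $\mathrm{OPT}$ be the smallest number of constraints violated by any $w\in\mathbb R^d$. There is an $(\varepsilon,\delta)$-DP algorithm whose output, with probability $0.9$, violates at most $\mathrm{OPT}+\tilde O(d\Lambda/\varepsilon)$ constraints.*

## 7. Limitations

Our results concern sample complexity. We assume exact sampling from $\pi$ and give no efficient sampler. Proper agnostic learning of halfspaces is NP-hard even without privacy (Guruswami & Raghavendra, 2009), although this does not rule out an efficient version for the realizable case.

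Assumption 4.1 does not cover general convex losses, and our bound is linear in the number $m$ of margins per sample. When $GR$ is small, the $\sqrt d$ dependence of DP-SGD is preferable. Finally, we do not know whether $\log\log X$ can be reduced to $\log^*X$ while keeping nearly linear dependence on $d$. For extremely large $X$, the $\log^*$ bounds in Table 2 remain better.

## 8. Conclusion

For bounded losses of linear models, the per-sample Lipschitz constants need affect the private risk only through a double logarithm. A base measure adapted to the data achieves this with nearly optimal dependence on the dimension. For inputs of polynomial bit length, this determines the dimension dependence of private halfspace learning and private linear programming up to logarithmic factors.

---

# Appendix

**Contents**

- A: The Examples Satisfy Assumption 4.1
- B: Some Useful Lemmas
- C: Full Version and Proof of Theorem 5.1
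- D: Full Version and Proof of Theorem 5.2
- E: Proof of Theorem 5.4
- F: Proofs of the Corollaries

## A. The Examples Satisfy Assumption 4.1

Each example is Lipschitz. It suffices to show that along every line, almost everywhere,

$$
|\dot f_i|\le2\sum_{j\in J_i}\frac{|\dot g_j|}{1+|g_j|}.\tag{3}
$$

Indeed, if the sum in Assumption 4.1 is at least $1/4$, there is nothing to prove. Otherwise each $1+|g_j|$ stays above $3/4$ of its initial value on the segment from $w$ to $w'$, and integrating (3) gives the assumption. Constant margins can be dropped.

**Logistic regression.** Here $\ell_i=\log(1+\sum_je^{g_j})$. Almost everywhere, either $\dot f_i=0$ or $\ell_i<B$. In the second case every $g_j<B$, and
$$|\dot f_i|\le \frac1B\sum_j\min(1,e^{g_j})\,|\dot g_j|.$$
Now use $e^g\le1/(1+|g|)$ for $g\le0$, and $1/B\le2/(1+g)$ for $0\le g\le B$.

**Convex losses.** We may assume that $f_i$ is nonconstant and $\|x_i\|=1$. The open interval $\{h_i<B\}$ then has one or two finite endpoints $t_\pm$. For each of them, take the margin $(G_i/B)(\langle x_i,w\rangle-t_\pm)$.

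If $t$ lies in this interval and $h_i'(t)>0$, then $t_+$ is finite and convexity gives $h_i'(t)(t_+-t)\le B$. Hence
$$\frac{h_i'(t)}B\le\min\Big(\frac{G_i}B,\frac1{t_+-t}\Big)\le\frac{2G_i/B}{1+(G_i/B)(t_+-t)}.$$
The case $h_i'(t)<0$ is symmetric. This proves (3).

**Ramp losses.** We have $|\dot f_i|\le|\dot g|$, and $\dot f_i=0$ unless $0\le g\le1$. ∎

## B. Some Useful Lemmas

Rescaling $w$ changes $\Phi$ by an additive constant and leaves $GR$ unchanged. **We therefore take $R=1$ in Appendices B–D.** There are at most $N$ margins. Put

$$
a_j=\nabla g_j,\qquad s_j(w)=1+|g_j(w)|,\qquad A(w)=\sum_jv_j(w)v_j(w)^\top,\qquad\zeta=\frac1{8dN}.
$$

For a positive vector $s$ and $\theta\in[1,\infty]$, define

$$
F_s(\Sigma)=\tfrac12\operatorname{tr}\Sigma-\tfrac12\log\det\Sigma+\frac\beta p\sum_j\Big(\frac{\|a_j\|_\Sigma}{s_j}\Big)^p,\qquad\Psi(s)=\min_{\Sigma\succ0}F_s(\Sigma),
$$

$$
T_{s,\theta}(M)=I+\beta\sum_j\min\Big(\frac{\|a_j\|_{M^{-1}}}{s_j},\theta\Big)^p\frac{a_ja_j^\top}{\|a_j\|_{M^{-1}}^2}\qquad(M\succ0).
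$$

Thus $\Phi(w)=\Psi(s(w))$, and $\Psi$ is nonincreasing in each $s_j$.

**Lemma B.1 (Fixed Points).** *Write $T=T_{s,\theta}$.*

1. *If $M\preceq T(M)$ and $T(M')\preceq M'$, then $M\preceq M'$.*
2. *$T$ has a unique fixed point. It is $\succeq I$ and depends measurably on $s$.*
3. *$F_s$ has a unique minimizer, namely the inverse of the fixed point of $T_{s,\infty}$.*

*Proof.* The function $\sigma\mapsto\min(\sigma/s_j,\theta)^p/\sigma^2$ is decreasing, so $T$ preserves $\preceq$. Also, $T(tM)\preceq tT(M)-(t-1)I$ for $t\ge1$.

Let $t$ be minimal with $M\preceq tM'$. If $t>1$, then
$$M\preceq T(M)\preceq T(tM')\preceq tM'-(t-1)I,$$
which contradicts minimality. This proves (1), and with it uniqueness in (2).

We have $I\preceq T(I)$, and $T(tI)\preceq tI$ for large $t$ because $T(tI)=O(t^{1-p/2})$. So the iterates of $T$ from $I$ increase to a fixed point. It is a pointwise limit of continuous functions of $s$, hence measurable.

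Finally, $F_s$ is coercive on the positive definite cone, and $\nabla F_s(\Sigma)=\frac12\big(T_{s,\infty}(\Sigma^{-1})-\Sigma^{-1}\big)$. This gives (3). ∎

For a point $w$, let $\Sigma$ be the minimizer of $F_{s(w)}$, and put

$$
M=\Sigma^{-1},\qquad r_j=\|v_j\|_\Sigma,\qquad c_j=\beta r_j^p,\qquad e_j=\Sigma^{1/2}v_j/r_j.
$$

We call $c_j=c_j(w)$ the *weight* of margin $j$. The $e_j$ are unit vectors, and the fixed-point equation gives

$$
M=I+\sum_j\frac{c_j}{r_j^2}v_jv_j^\top,\qquad I=\Sigma+\sum_jc_je_je_j^\top,\qquad\operatorname{tr}\Sigma+\sum_jc_j=d,\qquad c_j\le1.\tag{4}
$$

**Lemma B.2 (Removing a Sample).** *Let $\Phi_{-i}$ be defined by (2) without the margins of sample $i$. If $\sum_{j\in J_i}c_j(w)\le1/2$, then*
$$\Phi(w)\le\Phi_{-i}(w)+\frac2p\sum_{j\in J_i}c_j(w).$$

*Proof.* Write an arbitrary positive definite matrix as $\Sigma^{1/2}P\Sigma^{1/2}$. At this matrix, the objective defining $\Phi_{-i}(w)$ equals

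$$
\tfrac12\operatorname{tr}(\Sigma P)-\tfrac12\log\det\Sigma-\tfrac12\log\det P+\frac1p\sum_{j\notin J_i}c_j(e_j^\top Pe_j)^{p/2}.
$$

Let $V=P^{p/2}$ and $C=\sum_{j\in J_i}c_je_je_j^\top$. Concavity of $t\mapsto t^{p/2}$ gives $(e_j^\top Pe_j)^{p/2}\ge e_j^\top Ve_j$ and $P-I\succeq\frac2p(V-I)$. By (4), the objective is therefore at least

$$
\tfrac12\operatorname{tr}\Sigma-\tfrac12\log\det\Sigma+\frac1p\Big(\operatorname{tr}\big((I-C)V\big)-\log\det V-\operatorname{tr}\Sigma\Big).
$$

Now $\operatorname{tr}((I-C)V)-\log\det V\ge d+\log\det(I-C)$, and $d-\operatorname{tr}\Sigma=\sum_jc_j$. Hence $\Phi_{-i}(w)\ge\Phi(w)+\frac1p\log\det(I-C)$. Since $\operatorname{tr}C\le1/2$, we have $\log\det(I-C)\ge-2\operatorname{tr}C$. ∎

Let $\omega_k$ denote the volume of the unit ball of $\mathbb R^k$.

**Lemma B.3 (Averaging over an Ellipsoid).** *Let $0\prec Q\preceq I$, and let $w=w_0+Qy$ with $y$ uniform in the unit ball. For every $\kappa>0$,*
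$$\mathbb E\sqrt{\det\big(I+\kappa^2QA(w)Q\big)}\le(1+2\kappa dLN)^d.$$

*Proof.* Let $q_j=\|Qa_j\|\le G$ and $u_j=Qa_j/q_j$. For a set $S$ of margins, let $D_S$ be the Gram determinant of $(u_j)_{j\in S}$. By Cauchy–Binet and subadditivity of the square root,

$$
\sqrt{\det(I+\kappa^2QA(w)Q)}\le\sum_{|S|\le d}\kappa^{|S|}\sqrt{D_S}\prod_{j\in S}\frac{q_j}{1+|g_j(w_0)+q_j\langle u_j,y\rangle|}.
$$

We have $\omega_k/\omega_{k-1}=\int_{-1}^1(1-t^2)^{(k-1)/2}dt\ge2/k$. So the projection of $y$ onto a subspace of dimension $|S|$ has density at most $\omega_{d-|S|}/\omega_d\le d^{|S|}$. If $D_S>0$, the vector $(\langle u_j,y\rangle)_{j\in S}$ thus lies in $[-1,1]^S$ and has density at most $d^{|S|}/\sqrt{D_S}$. Moreover,

$$
\int_{-1}^1\frac{q_j\,dt}{1+|g_j(w_0)+q_jt|}\le2\log(1+q_j)\le2L.
$$

The term indexed by $S$ therefore has expectation at most $(2\kappa dL)^{|S|}$. The total is at most $\sum_{k=0}^d(2\kappa dLN)^k\le(1+2\kappa dLN)^d$. ∎

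**Lemma B.4 (Size of the Base Measure).** *Let $H(w)=I+A(w)$. Then*

$$
\beta^{d/p}\sqrt{\det H(w)}\le e^{\Phi(w)}\le e^dN^{d/p}\sqrt{\det H(w)},
$$
$$
\int\sqrt{\det H(w)}\,e^{-\|w\|}dw\le e\,d!\,\omega_d\,(1+2dLN)^d.
$$

*In particular, $Z:=\int\pi$ is positive and finite.*

*Proof.* Since $c_j\le1$, we have $c_j/r_j^2=\beta^{2/p}c_j^{1-2/p}\ge\beta^{2/p}$. So (4) gives $M\succeq\beta^{2/p}H$, and the lower bound follows from $\Phi\ge\frac12\log\det M$.

For the upper bound, evaluate (2) at $\Sigma=N^{-2/p}H^{-1}$. The trace term is at most $d/2$. Each $\|v_j\|_\Sigma^p\le1/N$, so the last term is at most $\beta/p\le1/2$.

For the integral, bound $e^{-\|w\|}$ by $e$ times its average over the unit ball around $w$. Exchange the integrals, apply Lemma B.3 with $Q=I$ and $\kappa=1$, and use $\int e^{-\|w\|}dw=d!\,\omega_d$. ∎

## C. Full Version and Proof of Theorem 5.1

**Theorem C.0 (Privacy).** *On every dataset satisfying Assumption 4.1,*

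$$
\mathbb P\big(c_j(w_{\rm priv})\ge2\beta\text{ for some }j\big)\le\varepsilon\delta/4.\tag{5}
$$

*Moreover, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

For $k\in[K]$, define the truncation level

$$
\eta=\beta\Big(1+\frac{k-1/2}K\Big),\qquad\theta=(\eta/\beta)^{1/p}\ge1.
$$

The following objects depend on $k$, which we suppress. Let $\bar M=\bar M(w)$ be the fixed point of $T_{s(w),\theta}$, and put

$$
\bar\Sigma=\bar M^{-1},\qquad\bar s_j=\max\big(s_j,\|a_j\|_{\bar\Sigma}/\theta\big),\qquad\bar r_j=\frac{\|a_j\|_{\bar\Sigma}}{\bar s_j},\qquad\bar c_j=\beta\bar r_j^{\,p}.
$$

Let $U=\{j:\bar s_j>s_j\}$ be the set of truncated margins. Then $\bar c_j\le\eta$ for all $j$. For $j\in U$ we have $\bar r_j=\theta$ and $\bar c_j=\eta$.

By construction, $\bar M$ is also a fixed point of $T_{\bar s,\infty}$. Lemma B.1 therefore gives

$$
\Psi(\bar s)=\tfrac12\operatorname{tr}\bar\Sigma+\tfrac12\log\det\bar M+\frac1p\sum_j\bar c_j.\tag{6}
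$$

Finally, let $E(w)=\{w':\|w'-w\|_{\bar M(w)}\le\zeta/\theta\}$.

**Lemma C.1 (Slow Variation).** *For all $w'\in E(w)$, with $\bar s$ and $U$ taken at $w$,*

$$
(1+\zeta)^{-2}\bar M(w)\preceq\bar M(w')\preceq(1-\zeta)^{-2}\bar M(w),\tag{7}
$$
$$
\log\pi(w')\ge\Psi(\bar s)-\lambda nf(w)-\|w\|-\lambda|U|-1.\tag{8}
$$

*Proof.* Let $s'=s(w')$. By Cauchy–Schwarz,

$$
|s_j'-s_j|\le|g_j(w')-g_j(w)|\le\zeta\|a_j\|_{\bar\Sigma}/\theta\le\zeta\bar s_j.\tag{9}
$$

Take $t=(1+\zeta)^{-2}$. Since $s_j'\le(1+\zeta)\bar s_j$ and $\bar r_j\le\theta$, the $j$-th minimum in $T_{s',\theta}(t\bar M)$ is at least $\bar r_j$. Hence
$$T_{s',\theta}(t\bar M)\succeq I+t(\bar M-I)\succeq t\bar M.$$

Now take $t=(1-\zeta)^{-2}$. The $j$-th minimum is then at most $\bar r_j$. For $j\in U$ this holds because $\bar r_j=\theta$, and for $j\notin U$ because $s_j'\ge(1-\zeta)\bar s_j$. Hence
$$T_{s',\theta}(t\bar M)\preceq I+t(\bar M-I)\preceq t\bar M.$$
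Lemma B.1(1) now gives (7).

For (8), we bound the three terms of $\log\pi(w')$.

- For every $\Sigma$, we have $F_{\bar s}\big(\Sigma/(1+\zeta)^2\big)\le F_{(1+\zeta)\bar s}(\Sigma)+d\zeta$. So $\Phi(w')\ge\Psi((1+\zeta)\bar s)\ge\Psi(\bar s)-d\zeta$.
- At most $|U|$ samples have a margin in $U$, and each of their losses changes by at most $1$. By (9) and Assumption 4.1, every other loss changes by at most $4m\zeta$. So $nf(w')\le nf(w)+|U|+4N\zeta$.
- Since $\bar M\succeq I$ and $\theta\ge1$, we have $\|w'\|\le\|w\|+\zeta$.

Finally, $d\zeta+4\lambda N\zeta+\zeta\le1$. ∎

Let $\mathrm{kl}(c,c')=c\log(c/c')-c+c'\ge0$, and define

$$
\Gamma(w)=\tfrac12\log\det\Big(I+4e^{-2b}\theta^{-2}\,\bar\Sigma^{1/2}A(w)\bar\Sigma^{1/2}\Big),
$$
$$
\Xi(w)=\frac1p\sum_j\mathrm{kl}(c_j,\bar c_j)-\sum_{j\in U}(bc_j+\lambda).
$$

**Lemma C.2 (Comparison).** *For every $w$,*
$$0\le\Phi(w)-\Psi(\bar s)\le\Gamma(w)-\Xi(w)-\lambda|U|.$$

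*Proof.* The first inequality holds because $\bar s\ge s$.

For the second, consider the function $\xi\mapsto\log\det(I+\sum_je^{\xi_j}v_jv_j^\top)$. By Cauchy–Binet, it is the logarithm of a nonnegative combination of exponentials of linear functions, so it is convex. By (4), at $e^{\xi_j}=c_j/r_j^2$ its value is $\log\det M$ and its gradient is $(c_j)_j$. Hence, for any $z_j>0$,

$$
\tfrac12\log\det M\le\tfrac12\log\det\Big(I+\sum_j\frac{c_j}{z_j^2}v_jv_j^\top\Big)+\sum_jc_j\log\frac{z_j}{r_j}.\tag{10}
$$

Choose $z_j=\bar r_j$ for $j\notin U$, and $z_j=e^b\bar r_j=e^b\theta$ for $j\in U$. The last sum becomes
$$\frac1p\sum_jc_j\log\frac{\bar c_j}{c_j}+b\sum_{j\in U}c_j.$$

Conjugate the matrix on the right of (10) by $\bar\Sigma^{1/2}$, and write the result as $Y_0+Y_1$, where $Y_1$ collects the terms $j\in U$. For $j\notin U$ we have $z_j=\|v_j\|_{\bar\Sigma}$. So, by (4),

$$
\operatorname{tr}Y_0=\operatorname{tr}\bar\Sigma+\sum_{j\notin U}c_j\le\operatorname{tr}\bar\Sigma+d-\operatorname{tr}\Sigma,\qquad Y_1\preceq e^{-2b}\theta^{-2}\,\bar\Sigma^{1/2}A\bar\Sigma^{1/2}.
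$$

Since $\log\det$ is concave, it lies below its tangent at $I+Y_1$:

$$
\begin{aligned}
\log\det(Y_0+Y_1)&\le\log\det(I+Y_1)+\operatorname{tr}\big[(I+Y_1)^{-1}(Y_0+Y_1)\big]-d\\
&\le\log\det(I+eY_1)+\operatorname{tr}Y_0-d\\
&\le2\Gamma+\operatorname{tr}\bar\Sigma-\operatorname{tr}\Sigma.
\end{aligned}
$$

The second line uses $\log(1+y)+\frac y{1+y}\le\log(1+ey)$ for $y\ge0$. This is the inequality $e^u\le1+(e-1)u$ at $u=y/(1+y)\in[0,1]$.

Substitute these bounds in (10), and add $\frac12\operatorname{tr}\Sigma+\frac1p\sum_jc_j$ to both sides. We get

$$
\Phi(w)\le\tfrac12\operatorname{tr}\bar\Sigma+\tfrac12\log\det\bar M+\Gamma+\frac1p\sum_j\Big(c_j+c_j\log\frac{\bar c_j}{c_j}\Big)+b\sum_{j\in U}c_j.
$$

By (6), the right side equals $\Psi(\bar s)+\Gamma-\Xi-\lambda|U|$. ∎

**Lemma C.3 (Choice of Level).** *If $c_j(w)\ge2\beta$ for some $j$, then $\Xi(w)\ge\lambda$ for some $k\in[K]$.*

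*Proof.* For $0\le k\le K$, let $n_k$ be the number of margins with $c_j\ge\beta(1+k/K)$. Since $n_K\ge1$ and $n_0\le N<2^K$, some $k\in[K]$ has $n_{k-1}\le2n_k$. Fix this $k$. Then $\eta$ is the midpoint of the window
$$W=\big[\beta(1+(k-1)/K),\ \beta(1+k/K)\big)\subseteq[\beta,2\beta].$$

If $c\notin W$, then $|c-\eta|\ge\max(c,\eta)/(4K)$. Taylor's theorem gives $\mathrm{kl}(c,\eta)\ge(c-\eta)^2/(2\max(c,\eta))$. Recalling that $1/p=2^8K^2b$ and $\lambda=b\beta$, we obtain

$$
\frac1p\mathrm{kl}(c,\eta)\ge8b\max(c,\eta),\qquad bc+\lambda\le2b\max(c,\eta).
$$

We now bound the contribution of each margin to $\Xi$.

- If $c_j$ is above $W$, then $\bar c_j\le\eta\le c_j$, so $\mathrm{kl}(c_j,\bar c_j)\ge\mathrm{kl}(c_j,\eta)$. The contribution is at least $6bc_j\ge6\lambda$.
- If $c_j$ is below $W$, the contribution is nonnegative. This is clear for $j\notin U$, and for $j\in U$ it follows from $\bar c_j=\eta$.
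- If $c_j\in W$, the contribution is at least $-(2b\beta+\lambda)=-3\lambda$.

Thus $\Xi\ge6\lambda n_k-3\lambda(n_{k-1}-n_k)\ge3\lambda n_k\ge\lambda$. ∎

### Proof of Theorem C.0

**Step 1: a pointwise bound.** Fix $k$ and let $\mathcal B_k=\{w:\Xi(w)\ge\lambda\}$. For $w\in\mathcal B_k$, Lemma C.2 gives $\Gamma(w)\ge\lambda$, and so
$$e^\Gamma-1\ge e^{\Gamma-\lambda}(e^\lambda-1)\ge\lambda e^{\Gamma-\lambda}.$$
Combining this with (8) and Lemma C.2, for all $w\in\mathcal B_k$ and $w'\in E(w)$,

$$
\pi(w)\le e^{1+\Gamma(w)-\Xi(w)}\,\pi(w')\le\frac3\lambda\big(e^{\Gamma(w)}-1\big)\,\pi(w').\tag{11}
$$

**Step 2: exchanging the roles of $w$ and $w'$.** Define

$$
Q(w')=\frac{\zeta}{(1-\zeta)\theta}\,\bar\Sigma(w')^{1/2}\preceq I,\qquad E^+(w')=\{w'+Q(w')y:\|y\|\le1\}.
$$

If $w'\in E(w)$, then (7) has three consequences:

$$
w\in E^+(w'),\qquad\frac{\operatorname{vol}E^+(w')}{\operatorname{vol}E(w)}\le\Big(\frac{1+\zeta}{1-\zeta}\Big)^d\le2,\qquad\theta^{-2}\bar\Sigma(w)\preceq\zeta^{-2}Q(w')^2.
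$$

The quantity $\det(I+P^{1/2}AP^{1/2})=\det(I+A^{1/2}PA^{1/2})$ is monotone in $P$. With $\kappa=2e^{-b}/\zeta=16dNe^{-b}$, the third consequence therefore gives

$$
e^{\Gamma(w)}\le\sqrt{\det\big(I+\kappa^2Q(w')A(w)Q(w')\big)}.
$$

**Step 3: integration.** Average (11) over $w'\in E(w)$, integrate over $w\in\mathcal B_k$, and exchange the integrals. By Step 2 and Lemma B.3,

$$
\begin{aligned}
\int_{\mathcal B_k}\pi
&\le\frac6\lambda\int\pi(w')\;\mathbb E_{w\sim\mathrm{unif}(E^+(w'))}\Big[\sqrt{\det\big(I+\kappa^2Q(w')A(w)Q(w')\big)}-1\Big]dw'\\
&\le\frac{6Z}\lambda\big((1+2\kappa dLN)^d-1\big)\\
&\le\frac{24\,\kappa d^2LN}\lambda\,Z=\frac{\varepsilon\delta}{4K}\,Z.
\end{aligned}
$$

The last line uses $2\kappa d^2LN\le1$ and the definition of $b$. Summing over $k$ and applying Lemma C.3 proves (5).

**Step 4: privacy.** Let $\mathcal Z'$ differ from $\mathcal Z$ in sample $i$, and mark its quantities with primes. The two datasets have the same $\Phi_{-i}$, and $\Phi_{-i}\le\Phi'$. If all $c_j(w)<2\beta$, Lemma B.2 gives
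$$\Phi(w)\le\Phi'(w)+4m\beta/p=\Phi'(w)+\varepsilon/8.$$
Also, $\lambda|nf-nf'|\le\lambda\le\varepsilon/8$. So $\pi\le e^{\varepsilon/4}\pi'$ outside the event in (5).

The same statement with the datasets exchanged gives $(1-\varepsilon/4)Z'\le e^{\varepsilon/4}Z$, and hence $Z'\le e^{3\varepsilon/4}Z$. For every measurable $O$,

$$
\frac1Z\int_O\pi\le\delta+\frac{e^{\varepsilon/4}}Z\int_O\pi'\le\delta+e^\varepsilon\,\frac1{Z'}\int_O\pi'.\qquad∎
$$

## D. Full Version and Proof of Theorem 5.2

**Theorem D.1 (Risk).** *Let $D=\frac{2d}p\log\frac N\beta$. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$
f(w_{\rm priv})\le\min_{\|w\|\le R}f(w)+\frac{D+\log(1/\gamma)}{\lambda n}.
$$

*Consequently, $\mathrm{OR}\le\min\{1,(D+1)/(\lambda n)\}=O(\psi)$.*

*Proof.* Let $w^*$ attain the minimum, and let $E^*=\{w:\|w-w^*\|_{H(w^*)}\le\zeta\}$. Since $H\succeq v_jv_j^\top$, every $w\in E^*$ satisfies $|g_j(w)-g_j(w^*)|\le\zeta s_j(w^*)$. Together with $H\succeq I$, this gives

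$$
nf(w)\le nf(w^*)+1,\qquad H(w)\succeq\tfrac14H(w^*),\qquad\|w\|\le2.
$$

The volume of $E^*$ is $\omega_d\zeta^d/\sqrt{\det H(w^*)}$. Lemma B.4 now yields

$$
Z\ge e^{-3}\beta^{d/p}\,\omega_d\,(\zeta/2)^d\,e^{-\lambda nf(w^*)},\qquad\int e^{\Phi(w)-\|w\|}dw\le e^{d+1}N^{d/p}\,d!\,\omega_d\,(3dLN)^d.
$$

The logarithm of $\big(\int e^{\Phi(w)-\|w\|}dw\big)\big/\big(Ze^{\lambda nf(w^*)}\big)$ is therefore at most

$$
\frac dp\log\frac N\beta+d\log(48e^5d^3N^2L)\le\frac dp\log\frac N\beta+db\le D.
$$

Hence $\mathbb P\big(\lambda n(f(w_{\rm priv})-f(w^*))>D+u\big)\le e^{-u}$ for all $u\ge0$. This proves the tail bound, and integrating over $u$ proves the bound on the expectation.

Finally,
$$\frac D{\lambda n}=\frac{2^{22}\,m\,d\,K^4\,b\,\log(N/\beta)}{n\varepsilon},\qquad b=\Theta\Big(\log\frac{2NdL}{\varepsilon\delta}\Big).$$
If $b\le n\varepsilon$, then $\log(N/\beta)=O(K)$ and the first expression is $O(\psi)$. Otherwise $\psi=\Omega(1)$, and the trivial bound $\mathrm{OR}\le1$ suffices. ∎

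## E. Proof of Theorem 5.4

Let $k=\lfloor1/\varepsilon\rfloor$. For $\sigma\in\{\pm1\}^d$, form a dataset with $k$ copies of $\min(1,(1-\sigma_cw_c)_+)$ for each $c\in[d]$, and fill it up with zero losses. Then $f(\sigma)=0$.

Flipping $\sigma_c$ produces a vector $\sigma'$ whose dataset differs in $k$ samples. Applying Definition 3.1 $k$ times gives

$$
\mathbb P_\sigma(\sigma_cw_c>0)\le e\,\mathbb P_{\sigma'}(\sigma_c'w_c\le0)+ek\delta.
$$

Let $q$ be the average of $\mathbb P_\sigma(\sigma_cw_c\le0)$ over $\sigma$ and $c$. Then $1-q\le eq+e/20$, so $q\ge1/5$. Each coordinate with $\sigma_cw_c\le0$ contributes $k/n$ to $f$. Some $\sigma$ therefore has $\mathrm{OR}\ge dk/(5n)\ge d/(10n\varepsilon)$. ∎

## F. Proofs of the Corollaries

**Proof of Corollary 6.1.** In both examples $\|\nabla g_j\|\le G_i$, where $G_i=\sqrt2\|x_i\|$ for logistic regression. Run Algorithm 1 with $G=e^{n^2}$, after replacing every sample with $G_i>G$ by the zero loss. By Markov's inequality, the expected fraction of replaced samples is at most $1/n$. Since $\log(e+GR)=O(n^2)$, Theorem 5.2 gives the claim. ∎

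**Proof of Corollary 6.2.** Append a coordinate $1$ to each point, and let $d'=d+1$. For a sample $(x_i,y_i)$ with $y_i=\pm1$, use the ramp loss $f_i(w)=\min(1,(1-y_i\langle x_i,w\rangle)_+)$. It bounds the classification error from above and satisfies Assumption 4.1 with $m=1$ and $G=d'X$.

Let $h$ be any halfspace. The system $h(x)\langle x,w\rangle\ge1$, taken over all grid points $x$, is feasible after shifting the threshold of $h$ and rescaling. It has full column rank, so it has a vertex. By Cramer's rule, this vertex has norm at most $R=(d'X)^{d'+1}$. At the vertex, $f$ equals the empirical error of $h$.

We have $\log(e+GR)=O(d\log(dX))$. By Theorem D.1, $\tilde O(d\Lambda/(\alpha\varepsilon))$ samples therefore suffice to find, with probability $0.95$, a halfspace whose empirical error is within $\alpha/2$ of the best.

It remains to apply the standard bounds for a class of VC dimension $d+1$ (see Anthony & Bartlett, 1999). Each holds with probability $0.95$.

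- With $O(d/\alpha^2)$ samples, every empirical error is within $\alpha/4$ of the true error. This gives the agnostic case.
- With $O((d/\alpha)\log(2/\alpha))$ samples, every halfspace of empirical error at most $\alpha/2$ has true error at most $\alpha$. This gives the realizable case. ∎

**Proof of Corollary 6.3.** Let $\Delta=(d+1)!\,X^d$. By Cramer's rule, every feasible subsystem has a solution of norm at most $R=d\Delta$. Run Algorithm 1 on
$$f_i(w)=\min\big(1,\Delta(\langle x_i,w\rangle-t_i)_+\big),$$
with $m=1$ and $G=dX\Delta$. Then $\min_{\|w\|\le R}nf(w)\le\mathrm{OPT}$. By Theorem D.1, with probability $0.9$,
$$nf(w_{\rm priv})\le\mathrm{OPT}+\tilde O(d\Lambda/\varepsilon).$$

Let $\mathcal C$ be the set of *all* constraints $\langle x,w\rangle\le t$ with integer entries bounded by $X$ for which $\langle x,w_{\rm priv}\rangle<t+1/\Delta$. This set depends only on $w_{\rm priv}$.

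We claim that $\mathcal C$ is feasible. Otherwise, Farkas' lemma gives multipliers $y_l\ge0$ with $\sum_ly_lx_l=0$ and $\sum_ly_lt_l<0$. Choose $y$ on an extreme ray of the cone $\{y\ge0:\sum_ly_lx_l=0\}$. Then at most $d+1$ multipliers are nonzero, and by Cramer's rule they can be taken to be integers of size at most $d!\,X^d$. Thus $\sum_ly_lt_l\le-1$ and $\sum_ly_l\le\Delta$, so

$$
0=\sum_ly_l\langle x_l,w_{\rm priv}\rangle<\sum_ly_lt_l+\frac1\Delta\sum_ly_l\le0,
$$

a contradiction.

Return a solution of $\mathcal C$. This is post-processing, so it preserves privacy. The solution satisfies every input constraint with $f_i(w_{\rm priv})<1$, and hence violates at most $nf(w_{\rm priv})$ constraints. ∎
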